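# A Minimax-Optimal Estimator of Extremal Quantile Treatment Effects When the Tail Index Depends on the Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard estimators of quantile treatment effects (QTEs) beyond the range of the data extrapolate the marginal tail of each potential outcome. If the tail index varies with the covariates, this tail is typically Pareto only up to a logarithmic factor, and the existing theory gives at best logarithmic rates. We determine the minimax rate in this setting. Let the location, scale and index of the conditional tails be $s$-Hölder functions of $d$ covariates, and let $n^{-\nu}$ be the classical optimal rate for the index of a single homogeneous tail. The optimal relative error for the $(1-\tau_n)$-quantile of a potential outcome is
$$
n^{-\nu}\,\|w\|_{1/(1-\nu)}\,\{\log(1/\tau_n)\}^{\max\{1,\lfloor \nu d/s\rfloor\}},
$$
where $w$ is the relative risk of exceeding the quantile given the covariates. The norm of $w$ is at most a power of $\log(1/\tau_n)$, so for every $s>0$ the dimension affects only logarithmic factors. An exactly location-invariant estimator attains this rate if the propensity score is known or has smoothness $s'>\nu d-s$, and it yields uniformly valid confidence intervals. A matching lower bound holds around every distribution in the model, except that one logarithmic factor remains open when $\nu d/s\in\{2,3,\dots\}$. Ignoring the covariates can cost a power of $n$, even in a randomized experiment.

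## 1 Introduction

An intervention may leave typical outcomes almost unchanged and still alter the size of the rarest ones. Quantile treatment effects measure such changes. In risk assessment, the level of interest is often so high that no observation exceeds it.

Let $D\in\{0,1\}$ be a treatment, $Y(0),Y(1)$ the potential outcomes, and $X$ a vector of $d$ covariates. We observe $n$ independent copies of $(X,D,Y)$, where $Y=Y(D)$. Writing $q_j$ for the quantile function of $Y(j)$, the *extremal QTE* is
$$
\Delta(1-\tau_n)=q_1(1-\tau_n)-q_0(1-\tau_n),\qquad n\tau_n=O(1).
$$

Under unconfoundedness, Firpo [9] treated fixed quantile levels and Zhang [25] treated levels tending to the boundary. Deuber et al. [8] went beyond the data with a propensity-weighted Hill estimator. Yu et al. [24], whose paper is our starting point, made the extrapolation location-invariant at the price of a slower rate. They asked for more precise invariant estimators and for a justified data-driven threshold. Miao et al. [16] and Carl et al. [4] have since covered general domains of attraction.

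These extrapolation methods use the covariates to remove confounding and then fit one tail to each reweighted sample. But covariates that affect the outcome may also affect the shape of its tail, and a mixture of Pareto tails with different indices is poorly approximated by one Pareto tail. This happens in model $H_3$, one of the three benchmarks of [8, 24]. There the conditions of [8, 24] allow only $O(\log^2 n)$ tail observations and exclude every level $\tau_n=n^{-\theta}$ with $\theta>1$, and the QTE limit theorems of [4, 16] do not apply (Example 1). The conditional QTE model of Wang et al. [23] also has an index that is constant in the covariates.

We ask how accurately the extremal QTE can be estimated when the whole conditional tail depends on the covariates. The natural approach is to extrapolate conditionally and then average. A plug-in estimator, however, inherits a smoothing bias that worsens with $d$. For ordinary nonlinear integral functionals, a polynomial loss is unavoidable below a smoothness threshold [2, 20].

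With a known or sufficiently smooth propensity score, no such loss occurs here. Variation of the index on scales too fine to resolve bends the log-survival function, so its moments can be recovered from the outcomes. The $k$th moment enters the extrapolation with a factor $\log^k(1/\tau_n)$. Unresolved variation has size $n^{-s/d}$, so this moment matters only if $n^{-ks/d}\ge n^{-\nu}$. This explains the exponent $\lfloor\nu d/s\rfloor$.

Our contributions are threefold. First, we construct a location-invariant estimator with the rate in the abstract, prove uniform asymptotic normality, and give a data-driven threshold (Theorems 2 and 3). Second, we prove the matching local lower bound, including its logarithmic factors (Theorem 4). Third, we show that no estimator that discards the covariates can attain this rate (Theorem 5). To our knowledge the rate is new even for an unconditional extreme quantile with no treatment.

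For a homogeneous sample, the rate $n^{-\nu}$ is due to Hall and Welsh [12]; Novak [18] gives lower bounds for extreme quantiles. Conditional Pareto models appear in Wang and Tsai [22]. De Haan and Zhou [7] average local Hill estimators to estimate the integral of a time-varying index. Our construction draws on higher-order orthogonality [3, 15], higher-order influence functions and multiple sample splitting [17, 19], and centring at a sample quantile [1]. We apply the sparse-grid truncation of [11, 21] to tail thresholds. The main lower bound uses moment-matching priors [14] and a cellwise comparison of mixtures as in [2, 20].

Section 2 states the model. Section 3 constructs an estimator of tail probabilities, and Section 4 inverts it. Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

Fix $d\ge1$, $s,s',\rho>0$ and $K\ge2$. The Hölder norm $\|\cdot\|_{C^s}$ controls all derivatives up to order $\lceil s\rceil-1$, and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones.

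### 2.1 Extreme Value Theory

Write $\bar F_j(y\mid x)=\mathbb P(Y(j)>y\mid X=x)$. We use a conditional version of the class of [12].

**Assumption 1.** For $j\in\{0,1\}$ there are functions $\alpha_j\ge1/K$, $b_j$ and $\mu_j$ on $[0,1]^d$, with $C^s$ norms at most $K$, such that for all $x$ and all $y\ge K$,
$$
\bigl|e^{-b_j(x)}y^{\alpha_j(x)}\bar F_j(\mu_j(x)+y\mid x)-1\bigr|\le Ky^{-\rho\alpha_j(x)}.
$$
Moreover, $\mathbb P(|Y|\le K)\ge 1/2+1/K$.

The conditional extreme value index is $1/\alpha_j(x)$, and $-\rho$ plays the role of the second-order parameter of [6]. The remainder need not be smooth in $x$ or $y$. The last condition serves only to bound the median. The Student, Fréchet and Pareto benchmarks of [8, 24] satisfy the assumption with $\rho=2/3$, $\rho=1$ and every $\rho$, respectively. The marginal theory of [8, 24] imposes no such conditional structure, so neither model contains the other.

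**Example 1.** In model $H_3$, $X$ is uniform on $[0,1]$ and $\bar F_1(y\mid x)=(y/2)^{-(7/4+x)}$ for $y\ge2$. Integration gives
$$
\mathbb P(Y(1)>y)\sim \frac{(y/2)^{-7/4}}{\log y},\qquad q_1(1-\tau)\sim C\{\tau\log(1/\tau)\}^{-4/7}.
$$
The marginal second-order parameter is zero, and the auxiliary function satisfies $|A(t)|\asymp1/\log t$. The usual condition $\sqrt k\,A(n/k)=O(1)$ on the number $k$ of tail observations therefore forces $k=O(\log^2n)$. With the choice $k=n^{0.65}$ of [8, 24], Pareto extrapolation to $\tau=1/n$ is wrong by a factor tending to $0.35^{-4/7}\approx1.82$, even when it uses the true index and the true intermediate quantile.

### 2.2 Quantile Treatment Effect

**Assumption 2.** (i) $(Y(0),Y(1))$ is independent of $D$ given $X$. (ii) $X$ has a density on $[0,1]^d$ with values in $[1/K,K]$. (iii) The propensity score $\pi(x)=\mathbb P(D=1\mid X=x)$ lies in $[1/K,1-1/K]$, and $\|\pi\|_{C^{s'}}\le K$.

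**Assumption 3.** The level $\tau=\tau_n$ satisfies $n\tau=O(1)$ and $L:=\log(1/\tau)=n^{o(1)}$.

Let $\mathcal P(K)$ be the class of laws satisfying Assumptions 1 and 2. The covariate density is unknown and need not be continuous. Abbreviate $q_j=q_j(1-\tau)$ and $\Delta=q_1-q_0$, and put
$$
\nu=\frac{\rho}{2\rho+1},\qquad p=\frac1{1-\nu},\qquad m=\max\Bigl\{1,\Bigl\lfloor\frac{\nu d}{s}\Bigr\rfloor\Bigr\}.
$$

**Definition 1.** For $P\in\mathcal P(K)$, let $w_j(x)=\bar F_j(q_j\mid x)/\tau$ and $\|w_j\|_p=\{\mathbb E\,w_j(X)^p\}^{1/p}$. Define
$$
r_{n,j}(P)=L^m\,n^{-\nu}\,\|w_j\|_p,\qquad \varepsilon_n(P)=q_1r_{n,1}(P)+q_0r_{n,0}(P).
$$

By Lemma A.1, $1-o(1)\le\|w_j\|_p\le CL^{\nu d/(s\wedge1)}$, so $r_{n,j}=n^{-\nu+o(1)}$. The norm is of order $1$ if $\alpha_j$ is constant, and of order $L^\nu$ in Example 1.

The upper bounds use one more condition.

**Assumption 4.** $s+s'>\nu d$.

Since $\nu<1/2$, this holds whenever $s+s'\ge d/2$. For comparison, [24] requires $s'\ge4d$.

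## 3 Causal Tail Probability Estimator

In this section we fix an arm $j$ and mostly drop it from the notation.

### 3.1 Definition of the Estimator

Let $\eta_0=\min\{1,s,s',\rho\}/(4dK^2)$, and choose $\eta>0$ with
$$
(2+\rho)\eta<\eta_0,\qquad (1-\eta)\min\{(m+1)s,\ s+s'\}>\nu d. \tag{1}
$$
Then $\eta<\nu/2$ and $\rho\eta<1/2$. Put $R=m+\lceil1/\eta\rceil$ and $N=\lceil\rho K\rceil$. Let $\kappa=\kappa_n>0$ be a threshold multiplier with $\log\kappa=o(\log n)$.

Split the sample into $R+m+4$ blocks of equal size $n'\asymp n$: a centring block, a pilot block, $m+1$ tail blocks, $R$ propensity blocks and an evaluation block. Write $\mathbb P_n^0$ and $\mathbb P_n$ for averages over the pilot and evaluation blocks.

**Step 1: Centring.** Subtract from every outcome the sample median $\hat\mu$ of the centring block. In Step 2 onwards, $Y$ and $\mu$ refer to the centred outcomes. We estimate
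$$
S(t)=\mathbb E\,S(t\mid X),\qquad S(t\mid x)=e^{b(x)}\{e^t-\mu(x)\}^{-\alpha(x)},
$$
near the solution $T$ of $S(T)=\tau$.

**Step 2: Pilot.** Partition $[0,1]^d$ into *coarse cubes* of side $1/\lceil n^{1/(4d)}\rceil$, and let $y_0=n^{1/(4K)}$. In each cube, let $N_0$ count the pilot units in arm $j$. Let $N_1$ and $N_2$ count those among them with $Y>y_0$ and $Y>ey_0$. On that cube set
$$
\hat\alpha=\log(N_1/N_2),\qquad \hat b=\log(N_1/N_0)+\hat\alpha\log y_0,
$$
and let $\hat\pi$ be the fraction of its pilot units in arm $j$. Put $\lambda_t(x)=\hat\alpha(x)t-\hat b(x)$, and let $\hat T$ solve $\mathbb P_n^0e^{-\lambda_{\hat T}}=\tau$. Define
$$
\hat w=e^{-\lambda_{\hat T}}/\tau,\qquad \hat I=\mathbb P_n^0\hat w^p,\qquad
e^{u(x)}=\kappa\,(n\hat I)^{1-2\nu}\{\hat w(x)\vee1\}^{-1/(\rho+1)}. \tag{2}
$$
The leading term below uses a fraction of about $e^{-u(x)}$ of the arm-$j$ outcomes at $x$. This fraction is larger where the extremes originate.

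**Step 3: Leading term.** For $v\ge0$ define
$$
J_v=e^v\,\mathbf 1\bigl\{Y>e^{(v+\hat b(X))/\hat\alpha(X)}\bigr\},\qquad
W=\frac{\mathbf 1\{D=j\}}{\hat\pi(X)},\qquad \theta=e^{-1/\hat\alpha(X)}.
$$
Given functions $G_0,G_1$ of a variable $z$, let $F(z)=\sum_aF_az^a$ be the Hermite interpolation polynomial of degree less than $(N+1)(R+1)$ whose derivatives of orders $0,\dots,R$ agree with those of $G_0$ at $1$ and with those of $G_1$ at $\theta,\dots,\theta^N$. Put
$$
\mathcal J_v[G_0,G_1]=\sum_aF_aJ_{v+a}.
$$
The node $1$ corrects the pilot index, and the other nodes account for the unknown location. The leading term is the average of
$$
\Psi_t=e^{-\lambda_t}\Bigl\{1+W\Bigl(\mathcal J_u\Bigl[\sum_{k=0}^m\tbinom{\lambda_t-u}{k}(z-1)^k,\ z^{\lambda_t-u}\Bigr]-1\Bigr)\Bigr\}. \tag{3}
$$

**Step 4: Correction.** The bias of (3) involves the following unknown functions of $x$:
$$
\zeta=e^{1-\alpha/\hat\alpha},\quad
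\phi_k=e^{b-\alpha\hat b/\hat\alpha}\zeta^u(\zeta-1)^k,\quad
\psi_t=e^{\lambda_t}S(t\mid x)-1,\quad
\omega=\mathbb E(W\mid X=x).
$$
We call $\phi_k$ (for $k\le R$), $\psi_t$ and $\omega$ *signals*. Each has observable proxies $H_v$, indexed by the integers $0\le v\le\bar v:=\lfloor(1-2\nu+\eta/2)\log n\rfloor$:

| Signal | Proxy $H_v$ | Units used |
|---|---|---|
| $\phi_k$ | $\mathcal J_v[z^{u-v}(z-1)^k,\,0]$ | arm $j$ |
| $\psi_t$ | $\mathcal J_v[z^{\lambda_t-v},\,z^{\lambda_t-v}]-1$ | arm $j$ |
| $\omega$ | $W$ | all |

The functions $\phi_0-1$ and $1-\omega$ are also signals, with proxies obtained by subtraction. So are $\omega\phi_k$ and $\omega\psi_t$, with proxies $WH_v$ on all units. Every signal other than $\phi_0$, $\omega$ and $\omega\phi_0$ is called *small*. For a small signal, we reset $H_v=0$ when $v<\eta\log n$. Write $\nabla H_v=H_v-H_{v-1}$, with $H_{-1}=0$.

Subdivide the coarse cubes into *fine cubes* of side $h\asymp n^{-(1-\eta)/d}$. For $a\le m+1$, let $\mathsf K_a$ denote least squares fitting of a polynomial of degree $\lceil s\vee s'\rceil$ on each fine cube, using the arm-$j$ units of tail block $a$. For $a\le R$, define $\mathsf K'_a$ in the same way from all units of propensity block $a$. These smoothers can be applied to a proxy or to the values of a function at the design points.

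A *monomial* is an expression $c\,f_0\prod_{i=1}^l\mathsf K^{(i)}f_i$. Here $c$ is a known function, $f_0$ is a signal with proxies on all units, $f_1,\dots,f_l$ are small signals, and the smoothers come from distinct blocks. We estimate its integral against the law of $X$ by
$$
\sum_{v_0+\dots+v_l\le\bar v}\mathbb P_n\Bigl[c(X)\,\nabla H^0_{v_0}\prod_{i=1}^l\bigl(\mathsf K^{(i)}\nabla H^i_{v_i}\bigr)(X)\Bigr], \tag{4}
$$
where $H^i$ is the proxy of $f_i$. The constraint on the sum lets one factor use a high threshold only when the others use low ones.

With $U=\sum_{i=1}^R\prod_{a=1}^i\mathsf K'_a(1-\omega)$, define
$$
\begin{aligned}
\Gamma^{(k)}&=-\sum_{A,B}(-1)^{|B|}\,\omega\phi_{k-|B|}\prod_{a\in A}\mathsf K_a(\phi_0-1)\prod_{a\in B}\mathsf K_a\phi_1,\\
\Gamma_t^{\pi}&=\omega\psi_t\,U+(1-\omega)\,\mathsf K_1\psi_t-\omega\,U\,\mathsf K_1\psi_t,\\
\Gamma_t&=e^{-\lambda_t}\Bigl\{\sum_{k=m+1}^R\tbinom{\lambda_t-u}{k}\Gamma^{(k)}+\Gamma_t^\pi\Bigr\}.
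\end{aligned}
$$
The first sum is over disjoint sets $A,B\subset\{1,\dots,m+1\}$ that are not both empty. Expanding $U$ writes $\Gamma_t$ as a finite sum of monomials. Let $\hat\Gamma_t$ be the sum of their estimates (4). The *causal tail probability estimator* is
$$
\hat S(t)=\mathbb P_n\Psi_t+\hat\Gamma_t.
$$

### 3.2 Asymptotic Properties of the Estimator

Let $\mathcal G$ be generated by the centring and pilot blocks, the pairs $(X_i,D_i)$ in the tail blocks, and the $X_i$ in the propensity blocks. A subscript $\mathcal G$ denotes conditioning on it.

**Theorem 1.** *Let Assumptions 1–4 hold. There are constants $c,C>0$ and events $\mathcal E_n\in\mathcal G$, with probability tending to one uniformly over $\mathcal P(K)$, on which the following holds. For every $\mathcal G$-measurable $t$ with $|t-T|\le1$,*
$$
\hat S(t)-S(t)=(\mathbb P_n-\mathbb E_{\mathcal G})\Psi_t+\mathcal B_t+\mathcal R_t,
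$$
*where*
$$
|\mathcal B_t|\le C\tau\kappa^{-\rho}r_{n,j},\quad
\mathbb E_{\mathcal G}\mathcal R_t^2\le\tau^2n^{-2\nu-c},\quad
\operatorname{Var}_{\mathcal G}\Psi_t\asymp n\kappa\tau^2r_{n,j}^2,\quad
|\Psi_t|\le\tau n^{1-2\nu+o(1)}.
$$

**Remark 1.** If the propensity score is known, use it in place of $\hat\pi$ and omit $\Gamma_t^\pi$. Then $\omega=1$, and Theorems 1–3 need neither Assumption 4 nor smoothness of $\pi$.

## 4 Extremal Quantile Treatment Effect Estimator

### 4.1 Definition of the Extremal QTE Estimator

Let $\tilde S_j$ be the polynomial of degree at most $R$ that interpolates $\hat S_j$ at $\hat T_j+in^{-\eta}$, $i=0,\dots,R$. Let $\tilde T_j$ be the smallest solution of $\tilde S_j(t)=\tau$ with $|t-\hat T_j|\le n^{-\eta}$. Define
$$
\hat Q_j=\hat\mu+e^{\tilde T_j},\qquad \hat\Delta=\hat Q_1-\hat Q_0 .
$$
If any step is undefined, set $\hat Q_j=\hat\mu$. With $\hat a_j=\mathbb P_n^0(\hat\alpha_j\hat w_j)$, the variance estimator is
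$$
\hat\sigma^2=\frac1{n'}\sum_{j=0}^1\Bigl(\frac{e^{\hat T_j}}{\tau\hat a_j}\Bigr)^2\,\mathbb P_n\Psi_{j,\hat T_j}^2 .
$$
Both $\hat\Delta$ and $\hat\sigma$ depend on the outcomes only through $Y_i-\hat\mu$. They are therefore exactly invariant under a common location shift.

### 4.2 Asymptotic Properties of the Extremal QTE Estimator

**Theorem 2.** *Let Assumptions 1–4 hold. The following statements hold uniformly over $P\in\mathcal P(K)$.*

*(i) If $\kappa=1$, then*
$$
\hat Q_j/q_j-1=O_P(r_{n,j}(P)),\qquad \hat\Delta-\Delta=O_P(\varepsilon_n(P)).
$$

*(ii) If $\kappa\to\infty$ and $\log\kappa=o(\log n)$, then $\hat\sigma\asymp\kappa^{1/2}\varepsilon_n(P)$ with probability tending to one, and*
$$
(\hat\Delta-\Delta)/\hat\sigma\xrightarrow{d}\mathcal N(0,1).
$$

Thus the Wald interval has asymptotically exact coverage, uniformly over the model. The sequence $\kappa$ may diverge arbitrarily slowly. The ratio $q_1/q_0$ need not converge.

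The threshold (2) adapts to $w_j$ but uses $\rho$. Suppose now that we know only that $\rho\in[\rho_-,\rho_+]\subset(0,\infty)$. Compute $m$ and $N$ from $\rho_+$, compute $\eta_0$ from $\rho_-$, and impose (1) at $\rho_+$. For each $\varrho$ in the grid $\{\rho_-+i/\log n:i=0,1,\dots\}\cap[\rho_-,\rho_+]$, compute the estimator $\hat\Delta_\varrho$ with $\varrho$ in place of $\rho$ and $\kappa=(\log\log n)^{-1/(2\varrho+1)}$. Form the interval
$$
\hat\Delta_\varrho\pm C_*L^m\Bigl(\frac{\log\log n}{n}\Bigr)^{\nu}\sum_je^{\hat T_j}\hat I_j^{1/p},
$$
where $\nu,p,\hat I_j$ are evaluated at $\varrho$. Intersect these intervals in increasing order of $\varrho$. Let $\hat\Delta^{\rm ad}$ be the midpoint of the last nonempty intersection. This is the selection rule of [10, 13].

**Theorem 3.** *Let Assumption 3 hold, let Assumption 4 hold at $\rho_+$, and let $C_*$ be a sufficiently large constant. Uniformly over $\rho\in[\rho_-,\rho_+]$ and $P\in\mathcal P(K)$,*
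$$
\hat\Delta^{\rm ad}-\Delta=O_P\bigl((\log\log n)^\nu\varepsilon_n(P)\bigr),
$$
*where the exponent $m$ in $\varepsilon_n$ is computed from $\rho_+$.*

If $s\ge d/4$, then $m=1$ for every $\rho$. The factor $(\log\log n)^\nu$ is the known price of adaptation for a homogeneous tail index [5].

## 5 Minimax Lower Bounds

The rate in Theorem 2 cannot be improved near any distribution in the model, even if the law of $(X,D)$ and the location functions are known.

**Theorem 4.** *Let Assumption 3 hold and let $\nu d/s\notin\{2,3,\dots\}$. For every $K$ there are $K'$ and $c>0$ such that each $P_0\in\mathcal P(K)$ admits sets $\mathcal N_n\subset\mathcal P(K')$ with the following properties.*

*(i) Every $P\in\mathcal N_n$ has the same law of $(X,D)$ and the same $\mu_0,\mu_1$ as $P_0$. Uniformly over $\mathcal N_n$, the functions $\alpha_j,b_j$ converge in $C^s$ to those of $P_0$, and $\varepsilon_n(P)/\varepsilon_n(P_0)\to1$.*

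*(ii) With the infimum taken over all estimators,*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\Delta}\ \sup_{P\in\mathcal N_n}P\bigl(|\tilde\Delta-\Delta(P)|\ge c\,\varepsilon_n(P)\bigr)\ge\frac14 .
$$

*The same holds for the estimation of $q_j$, with $q_jr_{n,j}$ in place of $\varepsilon_n$. If $\nu d/s\in\{2,3,\dots\}$, these bounds hold after division by $L$.*

Theorem 2 applies to $\mathcal P(K')$. So, under Assumption 4 and outside the exceptional values, $\varepsilon_n(P)$ is the local minimax rate.

At a fixed quantile level, covariate adjustment in a randomized experiment improves only the asymptotic variance. At an extreme level it can improve the exponent of $n$.

**Theorem 5.** *Let $n\tau=O(1)$ and $L=O(\log n)$, and fix $a>0$. Under $P_0$, let $X$ be uniform on $[0,1]$, $\pi=1/2$, and $\bar F_j(y\mid x)=y^{-(a+x)}$ for $y\ge1$ and $j\in\{0,1\}$. For all $s,s',\rho>0$ there are $K,c>0$ and laws $P_n$ with $P_0,P_n\in\mathcal P(K)$, with the same law of $(X,D)$, such that every estimator $\tilde\Delta$ based only on $(D_i,Y_i)_{i\le n}$ satisfies*
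$$
\max_{P\in\{P_0,P_n\}}P\bigl(|\tilde\Delta-\Delta(P)|\ge n^c\varepsilon_n(P)\bigr)\ge\frac12-o(1).
$$

## 6 Conclusion

Under Assumptions 1–4, the extremal QTE can be estimated with the same polynomial rate as the quantile of a single homogeneous tail. The dimension and the roughness of the conditional tails enter only through logarithmic factors, and location invariance costs nothing in rate.

Several questions remain. At $\nu d/s\in\{2,3,\dots\}$ our bounds differ by one factor $L$. We do not know whether Assumption 4 is necessary, and we treat only heavy tails under strict overlap. Finally, the estimator is designed to establish the rate. It uses $K$, the smoothness indices and many sample splits, and we make no claim about its finite-sample performance.

## Appendix A. Proofs

All bounds are for large $n$ and are uniform in $x$ and in $P\in\mathcal P(K)$. Constants $c,C$ may change from line to line. So may $\Lambda$, which denotes a deterministic factor of size $n^{o(1)}$. We write $r_n=r_{n,j}$ and use the identities
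$$
1-2\nu=\frac\nu\rho,\qquad p-1=\nu p=\frac\rho{\rho+1},\qquad 2-p=\frac1{\rho+1}.
$$

By Assumption 1, $|\hat\mu|\le K$ with probability tending to one. In Sections A.1–A.4 we condition on such a value and work with the centred outcomes. Then $\|\mu\|_{C^s}\le2K$, the function $w$ is unchanged, and $q$ changes by a factor $1+o(1)$.

### A.1 Auxiliary Results

**Lemma A.1.** *We have $T\asymp L$. For $|t-T|\le2$ and each fixed $i$,*
$$
-S'(t)\asymp\tau,\qquad |S^{(i)}(t)|\le C\tau,\qquad \sup_xS(t\mid x)\le CL^{d/(s\wedge1)}\tau .
$$
*Moreover, $|\log q-T|\le\Lambda n^{-\rho}$ and $w(x)=\{1+o(1)\}S(T\mid x)/\tau$.*

*Proof.* For large $t$ we have $S(t\mid x)\asymp e^{-\alpha(x)t}$, $-\partial_t\log S(t\mid x)\asymp1$ and $|\partial_t^iS(t\mid x)|\le CS(t\mid x)$. This gives $T\asymp L$ and the derivative bounds. By Hölder continuity, the set $\{\alpha\le\min\alpha+1/t\}$ has probability at least $ct^{-d/(s\wedge1)}$. On this set $S(t\mid x)$ is comparable to its supremum, which gives the third bound. Assumptions 1 and 3 now yield
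$$
\bar F(e^t\mid x)=S(t\mid x)\{1+O(\Lambda n^{-\rho})\}.
$$
Integrating over $x$ and inverting gives the last two claims. ∎

**Lemma A.2.** *There is an event $\mathcal E_n\in\mathcal G$, with probability tending to one, on which the following hold for both arms and all $|t-T|\le1$.*

*(i) The errors $|\hat\alpha-\alpha|$, $|\hat b-b|$, $|\hat T-T|$, $|\zeta-1|$, and the absolute values of all small signals, are at most $\Lambda n^{-\eta_0}$.*

*(ii) The ratios $\hat w/w$, $\hat I/\|w\|_p^p$ and $-\tau\hat a/S'(T)$ tend to one. Also $e^{-\lambda_t}\asymp\tau w$, $e^u=n^{1-2\nu+o(1)}$, $\lambda_t-u\asymp L$ and $\lambda_t\ge\bar v$.*

*(iii) Each smoother, evaluated at $x$, is a weighted sum over at most $Cn^\eta$ units in the fine cube containing $x$, with weights bounded by $Cn^{-\eta}$. For $f\in\{\phi_0-1,\phi_1,\psi_t\}$,*
$$
|\mathsf K_af-f|\le\Lambda h^s,\qquad |\mathsf K'_a(1-\omega)-(1-\omega)|\le Ch^{s'}.
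$$

*Proof.* (i) Every pilot count has expectation at least $cn^{3/4}y_0^{-K}=cn^{1/2}$. By Bernstein's inequality and a union bound, all counts have relative error at most $n^{-1/4}\log n$, with probability tending to one.

On a coarse cube, $\alpha$, $b$ and $\pi$ oscillate by $O(n^{-\eta_0})$. For $y\in\{y_0,ey_0\}$,
$$
\bar F(y\mid x)=e^{b(x)}y^{-\alpha(x)}\{1+O(y_0^{-1}+y_0^{-\rho/K})\},
$$
and the error here is also $O(n^{-\eta_0})$. This proves the bounds for $\hat\alpha$, $\hat b$, $\zeta$ and $1-\omega$.

Since $\tau\ge ce^{-KT}$, we have $e^{-T}\le Cn^{-1/K}$. Hence
$$
\log(1+\psi_t)=(\hat\alpha-\alpha)t+b-\hat b-\alpha\log(1-\mu e^{-t})=O(\Lambda n^{-\eta_0}).
$$
As $\lambda_t$ is constant on coarse cubes, $\mathbb P_n^0e^{-\lambda_t}=S(t)\{1+O(\Lambda n^{-\eta_0})\}$. Lemma A.1 gives the bound for $\hat T$. The bounds for the remaining small signals follow from $u=O(\log n)$, shown next.

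(ii) The three ratios and the order of $e^{-\lambda_t}$ follow from these estimates and Lemma A.1. Since $\hat w\le\Lambda$ and $1\le\hat I\le\Lambda$, equation (2) gives the order of $e^u$. Finally, $L-O(\log L)\le\lambda_t\le CL$ and $L\ge\log n-O(1)$.

(iii) Rescale a fine cube to $[0,1]^d$ and divide the Gram matrix of the polynomial basis by $n'h^d\asymp n^\eta$. By Assumption 2, its expectation has eigenvalues in $[c,C]$. Bernstein's inequality controls its entries and the number of units, with failure probability at most $Ce^{-cn^\eta}$ per cube. A union bound gives the assertion on the weights.

The smoothers reproduce polynomials. On each coarse cube the pilot functions and $u$ are constant. There $\phi_0,\phi_1,\psi_t$ have $C^s$ norms bounded by a power of $L$, and $\omega$ has bounded $C^{s'}$ norm. Taylor's theorem finishes the proof. ∎

Until the end of Section A.4 we work on $\mathcal E_n$, and expectations are conditional on $\mathcal G$. For a variable used on arm $j$ only, $\mathbb E_x$ conditions on $X=x,D=j$. Otherwise it conditions on $X=x$.

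**Lemma A.3.** *Every signal $f$ and its proxies satisfy, for $0\le v\le\bar v$,*
$$
|\mathbb E_xH_v-f(x)|\le\Lambda e^{-\rho v},\qquad \mathbb E_xH_v^2\le\Lambda e^v. \tag{A.1}
$$
*If $\mathcal J$ denotes the variable $\mathcal J_u[\cdot,\cdot]$ in (3), then $|\mathcal J|\le CL^me^u$, $\mathbb E_x\mathcal J^2\asymp L^{2m}e^u$, and*
$$
1+\psi_t=\mathbb E_x\mathcal J+\sum_{k=m+1}^R\tbinom{\lambda_t-u}{k}\phi_k+O(L^me^{-\rho u}). \tag{A.2}
$$

*Proof.* Since $N\ge\rho\alpha$, expanding $(1-\mu/y)^{-\alpha}$ gives
$$
\bar F(y\mid x)=e^by^{-\alpha}\Bigl\{\sum_{i=0}^N\tbinom{-\alpha}{i}(-\mu/y)^i+O(y^{-\rho\alpha})\Bigr\}
$$
for $y\ge4K$. The same formula holds trivially for smaller $y$ bounded away from zero. Substitute $y=e^{(v+\hat b)/\hat\alpha}$. For $0\le v\le CL$ we have $\zeta^v=1+o(1)$, so unconfoundedness gives
$$
\mathbb E_xJ_v=\sum_{i=0}^Ng_i(\zeta\theta^i)^v+O(e^{-\rho v}). \tag{A.3}
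$$
Here $g_0=e^{b-\alpha\hat b/\hat\alpha}=1+o(1)$, and the $g_i(x)$ are bounded and do not depend on $v$. The same expansion of $S(t\mid x)$ gives
$$
1+\psi_t=\sum_{i=0}^Ng_i(\zeta\theta^i)^{\lambda_t}+O(e^{-\rho\lambda_t}). \tag{A.4}
$$

The nodes $1,\theta,\dots,\theta^N$ are uniformly separated. So the Euclidean norm $\|F\|$ of the coefficients of a Hermite polynomial is comparable to the largest prescribed derivative in absolute value. For every pair $G_0,G_1$ that we use, the derivatives up to order $R+1$ are bounded by $\Lambda$ between each relevant node $\theta^i$ and $\zeta\theta^i$. Since $\Lambda|\zeta-1|^{R+1}\le n^{-1}$, (A.3) and Taylor's theorem yield
$$
\mathbb E_x\mathcal J_v[G_0,G_1]=g_0\zeta^vG_0(\zeta)+\sum_{i=1}^Ng_i(\zeta\theta^i)^vG_1(\zeta\theta^i)+O(\|F\|e^{-\rho v}+n^{-1}). \tag{A.5}
$$

Both $n^{-1}$ and $e^{-\rho\lambda_t}$ are at most $e^{-\rho\bar v}$. Thus (A.4) and (A.5) give the first bound in (A.1). Resetting a proxy to zero preserves it, because small signals are bounded by $n^{-\rho\eta}$. The second bound follows from
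$$
J_vJ_{v'}=e^{v\wedge v'}J_{v\vee v'}.
$$

For the polynomial in (3), the largest prescribed derivative at $1$ has order $L^m$, and those at the other nodes tend to zero. Hence $\|F\|\asymp L^m$, which bounds $|\mathcal J|$. Also $\mathbb E_xJ_{u+a}=1+o(1)$, so
$$
\mathbb E_x\mathcal J^2=e^u\Bigl\{\sum_{a,a'}F_aF_{a'}e^{a\wedge a'}+o(\|F\|^2)\Bigr\}\asymp L^{2m}e^u,
$$
because the fixed matrix $(e^{a\wedge a'})$ is positive definite. Finally, expanding $\zeta^{\lambda_t-u}$ at $1$ gives
$$
g_0\zeta^{\lambda_t}=\sum_{k=0}^R\tbinom{\lambda_t-u}k\phi_k+O(n^{-1}).
$$
Subtracting (A.5) with $v=u$ from (A.4) proves (A.2). ∎

**Lemma A.4.** *Consider a monomial with $l\ge2$, or with $l=1$ and $f_0$ small. The root mean squared difference between (4) and the integral of the monomial is at most*
$$
\Lambda\|c\|_\infty\,n^{-\nu}\bigl(n^{-\rho\eta/2}+n^{-\eta/4}\bigr).
$$

*Proof.* We may take $\|c\|_\infty=1$. Write $B_i=\mathsf K^{(i)}\nabla H^i_{v_i}$.

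**Step 1: Bias.** By (A.1) and Lemma A.2(iii),
$$
|\mathbb E_x\nabla H^0_{v_0}|\le\Lambda e^{-\rho v_0},\qquad |\mathbb EB_i(x)|\le\Lambda e^{-\rho v_i}.
$$
The blocks are independent, so expectations factorize at each $x$. Summed over all of $\{0,\dots,\bar v\}^{l+1}$, they telescope to the integral of the monomial plus $O(\Lambda e^{-\rho\bar v})$. Each of the $O(\log^{l+1}n)$ terms omitted from (4) has expectation $O(\Lambda e^{-\rho\bar v})$. The bias is therefore at most $\Lambda n^{-\nu-\rho\eta/2}$.

**Step 2: Variance.** Fix a multi-index in (4). We have $\operatorname{Var}B_i(x)\le\Lambda n^{-\eta}e^{v_i}$. Since $f_i$ is small, $B_i=0$ unless $e^{v_i}\ge n^\eta$. Hence also
$$
\mathbb EB_i(x)^2\le\Lambda n^{-\eta}e^{v_i}.
$$
Condition on the smoothing blocks. The expected conditional variance of the summand is at most
$$
\Lambda n^{-1}e^{v_0}\prod_{i=1}^ln^{-\eta}e^{v_i}\le\Lambda n^{-1-\eta}e^{\bar v}.
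$$
Its conditional mean is a sum of integrals over the fine cubes. These are independent given $\mathcal G$, and each cube has probability at most $Kh^d$. By Cauchy–Schwarz, the variance of the conditional mean is at most
$$
\Lambda h^d\prod_{i=1}^ln^{-\eta}e^{v_i}\le\Lambda n^{-1-(l-1)\eta}e^{\bar v-v_0}.
$$
This is at most $\Lambda n^{-1-\eta}e^{\bar v}$ if $l\ge2$. The same holds if $f_0$ is small, since the summand then vanishes unless $e^{v_0}\ge n^\eta$.

Each summand thus has variance at most $\Lambda n^{-2\nu-\eta/2}$. Minkowski's inequality over the $O(\log^{l+1}n)$ summands completes the proof. ∎

### A.2 Proof of Theorem 1

**Step 1: The corrections.** Since $\phi_{k+1}=(\zeta-1)\phi_k$, multiplying out gives
$$
\omega\phi_k-\Gamma^{(k)}=\omega\phi_{k-m-1}\prod_{a=1}^{m+1}\Bigl[(\zeta-1)\{1+\mathsf K_a(\phi_0-1)\}-\mathsf K_a\phi_1\Bigr].
$$
Each bracket equals $(\zeta-1)\phi_0-\phi_1+O(\Lambda h^s)=O(\Lambda h^s)$. Similarly,
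$$
(1-\omega)\psi_t-\Gamma_t^\pi=\{1-\omega(1+U)\}(\psi_t-\mathsf K_1\psi_t).
$$
Here $1-\omega(1+U)=(1-\omega)^{R+1}+O(h^{s'})$, so the product is $O(\Lambda h^{s+s'}+n^{-1})$. By (1), both differences are $O(n^{-\nu-c})$.

Every monomial in $\Gamma_t$ satisfies the hypothesis of Lemma A.4. Its first factor fails to be small in only two cases. In $\Gamma^{(k)}$, it equals $\omega\phi_0$ when $k=|B|=m+1$, and then $l=m+1\ge2$. In $\Gamma^\pi_t$, it equals $\omega$ in the last term, where again $l\ge2$. The coefficients are bounded by $\Lambda\tau$. Thus $\hat\Gamma_t-\mathbb E\Gamma_t(X)$ has root mean square $O(\tau n^{-\nu-c})$.

**Step 2: Bias.** Write $1+\psi_t=1+\omega\psi_t+(1-\omega)\psi_t$, and apply (A.2) to the middle term. Multiply by $e^{-\lambda_t}$ and integrate. By Step 1,
$$
S(t)=\mathbb E\Psi_t+\mathbb E\Gamma_t(X)+O\bigl(\tau L^m\,\mathbb E[we^{-\rho u}]\bigr)+O(\tau n^{-\nu-c}).
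$$
Let $I=\mathbb Ew^p\ge1-o(1)$. By (2),
$$
\mathbb E[we^{-\rho u}]\le C\kappa^{-\rho}(nI)^{-\nu}\,\mathbb E[w(w\vee1)^{p-1}]\le C\kappa^{-\rho}n^{-\nu}\|w\|_p .
$$
This proves the decomposition and the bounds on $\mathcal B_t$ and $\mathcal R_t$.

**Step 3: Variance.** By (A.2), $\mathbb E_x\mathcal J=1+o(1)$, so $\mathbb E\Psi_t=O(\tau)$. Lemma A.3 and (2) give
$$
\mathbb E\Psi_t^2\asymp\tau^2L^{2m}\,\mathbb E[w^2e^u]\asymp\tau^2L^{2m}\kappa(nI)^{1-2\nu}\,\mathbb E\min(w^2,w^p).
$$
The last expectation is at most $I$. Restricting it to $w\ge1/2$ shows that it is at least $c(I-2^{-p})\ge c'I$. Hence $\mathbb E\Psi_t^2\asymp n\kappa\tau^2r_n^2=\tau^2n^{1-2\nu+o(1)}$, and the squared mean is negligible. The bound on $|\Psi_t|$ follows from the bound on $|\mathcal J|$. ∎

### A.3 Proof of Theorem 2

**Step 1: Inversion.** Put $t_i=\hat T+in^{-\eta}$, $e_i=\{\hat S(t_i)-S(t_i)\}/\tau$, $\bar e=\max_i|e_i|$ and $\bar\alpha=-S'(T)/\tau\asymp1$. Suppose that $\bar e\le n^{-\nu/2}$.

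On $|t-\hat T|\le n^{-\eta}$, the Lagrange basis polynomials are $O(1)$ and their derivatives are $O(n^\eta)$. Comparison with the Taylor polynomial at $\hat T$ shows that the interpolant of $S$ approximates $S$, and its derivative approximates $S'$, with error $O(\tau n^{-R\eta})=O(\tau/n)$. Since $n^\eta\bar e\to0$, we have $\tilde S'=-\tau\bar\alpha\{1+o(1)\}$ on this interval.

Since $|T-\hat T|=o(n^{-\eta})$, the basis polynomials at $T$ equal $(1,0,\dots,0)+o(1)$. Thus $\tilde S(T)/\tau-1=e_0+o(\bar e)+O(1/n)$, which is $o(n^{-\eta})$. So the root $\tilde T$ exists and is unique. By Lemma A.1,
$$
\tilde T-\log q=e_0/\bar\alpha+o(\bar e)+O(n^{-1}+\Lambda n^{-\rho}). \tag{A.6}
$$
Theorem 1 gives $\bar e=O_P\{(\kappa^{1/2}+\kappa^{-\rho})r_n\}$. Hence (A.6) applies with probability tending to one. Since $\nu<\min(1,\rho)$, part (i) follows.

**Step 2: Normality.** Let $\kappa\to\infty$, and put $Z_j=e^{\hat T_j}\Psi_{j,\hat T_j}/(\tau\hat a_j)$. By (A.6), Lemma A.2 and Theorem 1,
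$$
\hat\Delta-\Delta=(\mathbb P_n-\mathbb E)(Z_1-Z_0)+o_P(\kappa^{1/2}\varepsilon_n).
$$
The weights $W$ of the two arms have product zero, so $|\mathbb E\Psi_{1,\hat T_1}\Psi_{0,\hat T_0}|\le\Lambda\tau^2$. The correlation of $Z_1$ and $Z_0$ therefore tends to zero, and
$$
\sigma_n^2:=\frac{\operatorname{Var}(Z_1-Z_0)}{n'}=\{1+o(1)\}\frac{\mathbb EZ_1^2+\mathbb EZ_0^2}{n'}\asymp\kappa\varepsilon_n^2 .
$$
By Theorem 1, $\|Z_j\|_\infty^2/(n'\mathbb EZ_j^2)\le\Lambda n^{-2\nu}$. The Berry–Esseen theorem gives uniform asymptotic normality. The same quantity bounds $\operatorname{Var}(\mathbb P_nZ_j^2)/(\mathbb EZ_j^2)^2$, so $\hat\sigma/\sigma_n\to1$ in probability. ∎

### A.4 Proof of Theorem 3

The proof of Theorem 1 uses only that $m\ge1$, that $N\ge\rho K$, and that (1) holds. Its constants are uniform over $[\rho_-,\rho_+]$. Assumption 1 at $\rho$ implies Assumption 1 at every $\varrho\le\rho$, so Theorem 1 applies at each such grid point. Our choice of $\kappa$ gives
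$$
\kappa^{-\varrho}=(\kappa\log\log n)^{1/2}=(\log\log n)^{\nu(\varrho)} .
$$
Apply Bernstein's inequality to the leading term and Chebyshev's inequality to $\mathcal R_t$. For large $C$, they give $\bar e\le C(\log\log n)^{\nu(\varrho)}r_n(\varrho)$ with probability $1-O(\log^{-2}n)$.

There are $O(\log n)$ grid points. By (A.6) and Lemma A.2(ii), all intervals with $\varrho\le\rho$ contain $\Delta$ with probability tending to one, provided $C_*$ is large. Then $\Delta$ and $\hat\Delta^{\rm ad}$ both lie in the interval of the largest such $\varrho$. Since $\rho-\varrho\le1/\log n$ and $\|w_j\|_{p(\varrho)}\le\|w_j\|_{p(\rho)}$, that interval has length $O((\log\log n)^{\nu}\varepsilon_n)$. ∎

### A.5 Proof of Theorem 4

The proof works for any integer $m$ such that $m=1$ or $ms<\nu d$. For the exceptional values of $\nu d/s$, apply it with $m-1$. We perturb one arm $j$ and leave the other unchanged. For $\Delta$ we choose the arm with the larger $q_jr_{n,j}$. Quantities without a subscript $\vartheta$ refer to $P_0$. The symbols $u$, $h$ and $I$ are defined afresh.

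**Step 1: Priors.** For a small constant $c_0>0$, put
$$
\tilde w=1+e^{b-\alpha T}/\tau,\qquad I=\mathbb E\tilde w^p,\qquad \delta=c_0(nI)^{-\nu}\tilde w^{p-1},\qquad e^{-\rho u}=\delta .
$$
By Lemma A.1, $\tilde w\asymp1+w$, $\delta=n^{-\nu+o(1)}$ and $e^u=n^{1-2\nu+o(1)}$. The function $u$ and every fixed power of $\tilde w$ have $C^s$ norm at most $\Lambda$. Moreover,
$$
n\,\mathbb E\delta^{1/\nu}=c_0^{1/\nu},\qquad \mathbb E[w\delta]\asymp c_0n^{-\nu}\|w\|_p. \tag{A.7}
$$

Let $\Pi_1$ and $\Pi_0$ be the positive and negative parts of the signed measure with mass $2^{1-m}(-1)^{m-i}\binom mi$ at $i/m$, for $i=0,\dots,m$. They are probability measures on $[0,1]$ with equal moments up to order $m-1$. For $z\ge0$,
$$
\int e^{z\vartheta}\,d(\Pi_1-\Pi_0)(\vartheta)=2^{1-m}(e^{z/m}-1)^m\ge cz^m. \tag{A.8}
$$

If $m=1$, the priors are point masses, and we set $\xi(x)=\vartheta\delta(x)$.

If $m\ge2$, choose $\beta\in(0,1)$ with $(1+\beta)ms<\nu d$. Partition $[0,1]^d$ into cubes of side $h\asymp n^{-(1+\beta)/d}$. Let $\varphi\not\equiv0$ be smooth, with values in $[0,1]$ and support in $(0,1)^d$. On the cube $\mathcal C$ with lowest corner $x_{\mathcal C}$, set
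$$
\xi(x)=\vartheta_{\mathcal C}\,\delta(x)^{1/m}\varphi\bigl((x-x_{\mathcal C})/h\bigr).
$$
The $\vartheta_{\mathcal C}$ are independent, and either all have law $\Pi_0$ or all have law $\Pi_1$. Then $\|\xi\|_{C^s}\le\Lambda n^{-\nu/m}h^{-s}$. In both cases, $0\le\xi\le\delta^{1/m}$ and $\|\xi\|_{C^s}\le n^{-c}$.

**Step 2: The perturbed laws.** Under $P_0$, we can generate $Y(j)$ as its conditional quantile at level $1-e^{-V}$, with $V$ standard exponential. Under $P_\vartheta$, give $V$ the conditional survival function $e^{-v}B(v)$, where
$$
B(v)=1+\sum_{i\ge1}\chi(v-u_i)\frac{\xi^i(v-u)^i}{i!},\qquad \chi(v)=\min(1,\max(v,0)).
$$
Here $u_i=u$ for $i\ge m$, and $u_i=(i/m-\beta')u$ for $i<m$, with $\beta'=\beta/(4m)$.

We have $B(0)=1$. The likelihood ratio $B-B'$ is $1+o(1)$ for $v\le u+1$, and equals $(1-\xi)e^{\xi(v-u)}$ afterwards. It is therefore at least $1/2$, and the law is well defined.

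For $i<m$ and $v\le u_i+1$, we have $\xi^i|v-u|^i\le u^ie^{-\rho ui/m}\le Ce^{-\rho v}$. For $v\le u+1$,
$$
\sum_{i\ge m}\frac{\xi^i|v-u|^i}{i!}\le C\delta|v-u|^m\le Ce^{-\rho v}.
$$
Hence $|B(v)-e^{\xi(v-u)}|\le Ce^{-\rho v}$ for all $v\ge0$. Taking $v=-\log\bar F(y\mid x)$ gives
$$
\bar F_\vartheta(y\mid x)=e^{-\xi u}\bar F(y\mid x)^{1-\xi}\{1+O(\bar F(y\mid x)^\rho)\}.
$$
Since $\xi\ge0$, the tail condition of Assumption 1 holds with a fixed $K'$ and with parameters $(1-\xi)\alpha$, $(1-\xi)b-\xi u$ and $\mu$. The bounds in Step 3 show that the law of one observation changes by $o(1)$ in total variation. So the median condition also holds if $K'\ge2K$.

**Step 3: Distance between the mixtures.** It suffices to compare the experiments in which $V$ is observed in arm $j$. Write
$$
B-B'=1+\sum_{i=1}^{m-1}\vartheta^ia_i+a_{m,\vartheta},
$$
where $a_i$ does not depend on $\vartheta$ and $a_{m,\vartheta}$ collects all terms of order at least $m$. The $i$th term vanishes for $v<u_i$. Using $2+1/\rho=1/\nu$, the norms in $L^2(e^{-v}dv)$ satisfy
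$$
\|a_i\|^2\le\Lambda\delta^{2i/m}e^{-u_i}\le n^{-i/m+2\beta'},\qquad
\|a_{m,\vartheta}\|^2\le C\delta^2e^{-u}=C\delta^{1/\nu}\le\Lambda n^{-1}.
$$

Condition on all $(X_i,D_i)$. For $m\ge2$, the two mixtures factorize over cubes. Their squared Hellinger distance is thus at most the sum of the $\chi^2$ divergences of the cubes.

In a cube with a single arm-$j$ unit, the terms of order below $m$ cancel, and the divergence is at most $C\delta(X_i)^{1/\nu}$. By (A.7), these cubes contribute at most $Cc_0^{1/\nu}$ in expectation. For $m=1$ the laws factorize over units, and this is the entire contribution.

In a cube with $l\ge2$ such units, expand the product of the likelihood ratios into $(m+1)^l$ terms, indexed by $(i_1,\dots,i_l)\in\{0,\dots,m\}^l$. The terms with $\sum_ki_k<m$ have the same mean under both priors. Every other term has squared norm at most
$$
n^{-(1/m-2\beta')\sum_ki_k}\le n^{-1+\beta/2}.
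$$
Both mixture likelihood ratios are at least $2^{-l}$, so the divergence is at most $C^ln^{-1+\beta/2}$. The expected contribution of all these cubes is at most
$$
h^{-d}\sum_{l\ge2}\frac{(CKnh^d)^l}{l!}\,n^{-1+\beta/2}=O(n^{-\beta/2}).
$$
For small $c_0$, the two mixtures are therefore within total variation distance $1/4$.

**Step 4: Separation.** For $|t-T|\le1$,
$$
S_\vartheta(t\mid x)=S(t\mid x)\exp\bigl[\xi(x)\{-\log S(t\mid x)-u(x)\}\bigr].
$$
The expression in braces lies between $cL$ and $CL$. Hence $S_\vartheta(t\mid x)/S(t\mid x)\to1$ uniformly. With Lemma A.1, this proves (i) for the set $\mathcal N_n$ of all $P_\vartheta$. It also shows that there is $t_0=T+o(1)$ at which $S_\vartheta(t_0)$ has prior mean $\tau$ under $\Pi_0$.

The function $w\delta$ varies by a bounded factor on each cube, and the density of $X$ lies in $[1/K,K]$. So (A.7) and (A.8) give
$$
\mathbb E_{\Pi_1}S_\vartheta(t_0)-\tau\ge c\tau L^m\,\mathbb E[w\delta]\ge c'\tau r_n .
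$$
Under either prior, the variance of $S_\vartheta(t_0)$ is zero if $m=1$. If $m\ge2$, independence across cubes bounds it by $\Lambda\tau^2h^d=o(\tau^2r_n^2)$.

Apply Lemma A.1 to $\mathcal P(K')$. With prior probability tending to one, $\log q(P_\vartheta)-t_0$ is $o(r_n)$ under $\Pi_0$ and at least $c_1r_n$ under $\Pi_1$, for some $c_1>0$. Any estimator of $q$ yields a test between the mixtures, by comparison with $e^{t_0}(1+c_1r_n/2)$. By Step 3, the two error probabilities of this test sum to at least $3/4$. Hence, for some $P_\vartheta$, the estimation error exceeds $c_1qr_n/4$ with probability at least $3/8-o(1)$. The quantile of the other arm is fixed, so the same holds for $\Delta$. ∎

### A.6 Proof of Theorem 5

Put $l=\log n$, $u=(1-2\nu)l/a$, $\epsilon=n^{-\nu}/l$ and $k=\lfloor c_0l\rfloor$, where $c_0\in(0,1)$ is small. Take $\chi$ and $\varphi$ as in Section A.5, with $d=1$, and define
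$$
G(t)=\Bigl(\frac{1-e^{-t/l}}{1-e^{-u/l}}\Bigr)^k,\qquad
g(x)=\frac{\epsilon}{(1-e^{-u/l})^k}\sum_{i=0}^k(-1)^i\binom ki\varphi(lx-i).
$$
By the binomial theorem,
$$
\int_0^1g(x)e^{-xt}\,dx=\epsilon G(t)\int_0^1\varphi(lx)e^{-xt}\,dx. \tag{A.9}
$$
For small $c_0$, the quantities $\|g\|_{C^s}$, $\epsilon\sup_{t\ge0}G$ and $\epsilon\sup_{t\ge0}|G'|$ are all at most $n^{-\nu+O(c_0)}=o(1)$. Also $G(u)=1$, and $0\le G'/G\le a/4$ on $[u,\infty)$.

For $t\ge0$, consider
$$
\begin{aligned}
\bar F^{\rm I}(e^t\mid x)&=e^{-(a+x)t}\bigl[1+\chi(t)g(x)-\{\chi(t)-\chi(t-u)\}\epsilon G(t)\varphi(lx)\bigr],\\
\bar F^{\rm II}(e^t\mid x)&=e^{-(a+x)t}\bigl[1+\chi(t-u)\epsilon G(t)\varphi(lx)\bigr].
\end{aligned}
$$
Each bracket equals one at $t=0$, is uniformly $1+o(1)$, and has $t$-derivative $o(1)$. So both expressions are survival functions. By (A.9), they have the same marginal.

Let $P_n$ use $\bar F^{\rm I}$ in arm $1$ and agree with $P_0$ otherwise. The last term in its bracket vanishes unless $t\le u+1$ and $x\le1/l$. There it is $O(\epsilon)$, while $e^{-\rho(a+x)t}\ge cn^{-\nu}$. Hence $P_n\in\mathcal P(K)$ for a fixed $K$, with $\alpha_1=a+x$, $b_1=\log(1+g)$ and $\mu_1=0$.

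The likelihood ratio of $\bar F^{\rm II}$ with respect to $P_0$ is $1+O(\epsilon G(t)\mathbf 1\{t\ge u\})$. Its $\chi^2$ divergence from $P_0$ is thus at most
$$
C\epsilon^2\int_u^\infty e^{a(t-u)/2}e^{-at}\,dt\le C\epsilon^2e^{-au}=o(1/n).
$$
Discarding $X$ cannot increase this divergence, and the two perturbations have the same marginal. So the laws of $(D_i,Y_i)_{i\le n}$ under $P_0$ and $P_n$ have total variation distance $o(1)$.

Under $P_0$, $q_1=e^T$ with $(1-o(1))l/a\le T\le Cl$. Thus $T/l$ exceeds $u/l$ by at least a positive constant, and $G(T)\ge n^{c_1}$ for some $c_1>0$. Moreover,
$$
\int_0^1\varphi(lx)e^{-xT}dx\asymp\frac1l\asymp\int_0^1e^{-xT}dx .
$$
It follows that $P_n(Y(1)>e^T)=\tau(1+z_n)$ with $c\epsilon n^{c_1}\le z_n=o(1)$. By Lemma A.1, the two QTEs differ by at least $ce^T\epsilon n^{c_1}$, whereas $\varepsilon_n=e^Tn^{-\nu+o(1)}$ under both laws. The two-point testing bound gives the claim with $c=c_1/2$. ∎
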